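\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbS}{{\mathbb S}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calE}{{\cal E}}

\begin{document}

\title{When can the location of a star-shaped distribution be estimated at the parametric rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density contours of a star-shaped distribution in $\bbR^p$ are dilates of one surface about a point, the location. Kamiya [arXiv:1701.05994] estimated this surface for a known location, and suggested the mean or the mode as a substitute for an unknown one. These substitutes require symmetry or unimodality. We ask whether the similarity of the contours is enough to find the location, and at what rate. The answer is governed by a ratio $\lambda$ of two Mellin transforms of the density generator. Unless $\lambda$ is a polynomial, we obtain a $\sqrt n$-consistent estimator in every dimension and for shapes of every H\"older exponent $\beta>0$, without knowing the generator. This covers all non-uniform generators with finite moments. For nonincreasing generators, the condition on $\lambda$ is also necessary. When $\lambda$ has degree one, the generator is an incomplete gamma function, and the minimax rate is $n^{-\min\{1/2,\,4\beta/(4\beta+p-1)\}}$ up to a logarithmic factor.
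\end{abstract}

\section{Introduction}

Star-shaped distributions (Kamiya, Takemura and Kuriki \cite{KTK}) have densities of the form $h(r(x-\theta))$, where $r$ is positive and homogeneous of degree one. They keep the similar contours of elliptical distributions but allow these contours an arbitrary shape. Kamiya \cite{K} observed that the density of the direction of $x-\theta$ determines the shape, and derived from this a strongly consistent nonparametric estimator. However, directions have to be measured from the location $\theta$. For unknown $\theta$, the last section of \cite{K} proposes the sample mean under central symmetry, or a mode estimator when $h$ is strictly decreasing. The mean of a skewed star-shaped distribution generally differs from $\theta$, and general-purpose mode estimators converge at nonparametric rates.

Liebscher and Richter \cite{LR} studied parametric families of shapes and the estimation of the generator $h$. The closest work on the location is that of Xu and Samworth \cite{XS}. They showed that $\theta$ is identifiable for non-uniform log-concave densities with similar convex contours (their Proposition 2), and they estimated it by the sample mean when the shape is a linear image of a known symmetric body. We know of no earlier $\sqrt n$-consistent estimator for an unknown asymmetric shape.

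Here we estimate $\theta$ from the similarity of the contours alone. If each direction is weighted by a power of the corresponding length, the estimator of \cite{K} becomes one of a family indexed by an exponent $s$. Seen from $\theta$, all members recover the same shape. Seen from $\theta+b$, the member with exponent $s$ is displaced to first order by $-\lambda(s)b$, where
\begin{equation}\label{lam}
\lambda(s):=\frac{(s-1)M(s-1)}{sM(s)},\qquad M(s):=\int_0^\infty h(t)t^{s-1}dt .
\end{equation}
This parallax reveals $b$. Unresolved roughness of the shape also makes the members disagree, but to any prescribed accuracy it does so polynomially in $s$. We show that the two effects can be separated when $\lambda$ is not a polynomial (Theorem \ref{main}). For nonincreasing $h$ with polynomial $\lambda$, we show that roughness can imitate a change of location (Theorem \ref{exc}).

Several ingredients have precedents. The weighted directional densities define the bodies introduced by Ball \cite{Ball}. Removing polynomials in $s$ is a form of the higher-order orthogonality of Mackey, Syrgkanis and Zadik \cite{MSZ}; see also \cite{BJW}. In partially linear regression, Jin, Mackey and Syrgkanis \cite{JMS} obtained such orthogonality from cumulants and proved that Gaussian noise obstructs it. Polynomial $\lambda$ plays the analogous role here. The exponent $4\beta/(4\beta+p-1)$ is familiar from quadratic functionals and variance estimation \cite{BM,SGWH}, and our lower bound uses moment matching as in \cite{LNS}.

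The rest of the paper runs as follows. Section \ref{s2} treats identifiability and the effect of a wrong location. Section \ref{s3} defines the estimator and establishes its rate. Section \ref{s4} deals with polynomial $\lambda$. Examples are given in Section \ref{s5}, and the remaining questions in Section \ref{s6}.

\section{Star-shaped distribution and its location}\label{s2}

This section sets up the model, identifies the location, and computes what happens when directions are measured from a wrong point.

\subsection{Weighted densities of the direction}

Let $p\ge2$, and let $\bbS$ be the unit sphere of $\bbR^p$ with volume element $du$. We observe an i.i.d.\ sample $x_1,\dots,x_n$ from
\[
g(x)=h(r(x-\theta)),\qquad \theta\in\bbR^p,
\]
where $r>0$ on $\bbR^p\setminus\{0\}$ and $r(tx)=tr(x)$ for $t>0$. Throughout, $h\ge0$ is bounded and continuous almost everywhere, with $M(p)=1$. For given $0<\beta\le1$ and $B>0$, the function $r$ belongs to
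\[
\calR:=\Big\{r:\ \int_\bbS r^{-p}du=1,\ \ |\log r(u)-\log r(v)|\le B\|u-v\|^\beta\ \ (u,v\in\bbS)\Big\}.
\]
This class is compact under uniform convergence on $\bbS$, and its members are uniformly bounded away from $0$ and $\infty$ there. The shape is $Z:=\{x:r(x)=1\}$.

Positive constants $c,C$ may depend on $p,h,\beta,B$ and on fixed choices such as a kernel, but not on $(\theta,r)$ or $n$. The symbol $O_P$ and the phrase ``with high probability'' (that is, with probability tending to one) are meant uniformly over $(\theta,r)\in\bbR^p\times\calR$.

For $a\in\bbR^p$, $s>0$ and a function $\psi$ on $\bbS$, put
\[
f_s(u;a):=\int_0^\infty g(a+tu)t^{s-1}dt,\qquad W_{\psi,s}(x):=\psi(x/\|x\|)\|x\|^{s-p}.
\]
Polar coordinates give
\begin{equation}\label{fs}
\int_\bbS\psi(u)f_s(u;a)du=E\,W_{\psi,s}(x-a),\qquad f_s(u;\theta)=M(s)r(u)^{-s}.
\end{equation}
The case $s=p$ is the relation used in \cite{K}.

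The function $\lambda$ in \eqref{lam} is positive on $(1,p]$ and analytic on $(1,p)$. We call $h$ \emph{exceptional of degree $\kappa$} if $\lambda$ is a polynomial of degree $\kappa$. We call $h$ \emph{uniform} if it is a.e.\ equal to a multiple of some $1_{(0,t_0)}$. A uniform $h$ is exceptional of degree $0$.

\subsection{Identifiability}

The uniform distribution on a ball is star-shaped about each interior point, so $\theta$ is not identifiable for uniform $h$. We show that this is the only obstruction.

Suppose $h(r(x-\theta))=\tilde h(\tilde r(x-\tilde\theta))$ a.e., where $\tilde h$ is measurable and $\tilde r$ is positive, continuous and homogeneous, with shape $\tilde Z$. Let $\partial E$ be the set of points all of whose neighborhoods meet both $E$ and its complement in positive measure. For $y>0$, put $T_y:=\partial\{h>y\}$ and $\tilde T_y:=\partial\{\tilde h>y\}$. The homeomorphism $(t,u)\mapsto\theta+tu/r(u)$ and its inverse preserve null sets. Hence, apart from the points $\theta$ and $\tilde\theta$,
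\[
\partial\{g>y\}=\bigcup_{t\in T_y}(\theta+tZ)=\bigcup_{t\in\tilde T_y}(\tilde\theta+t\tilde Z).
\]
All but countably many $y$ have $\{h=y\}$ null, and we consider only these. Then $T_y$ is null because $h$ is a.e.\ continuous, and therefore $\tilde T_y$ is null as well.

Let $t\in T_y$. The function $\tilde r(\cdot-\tilde\theta)$ maps the connected set $\theta+tZ$ into the totally disconnected set $\tilde T_y\cup\{0\}$, so it has a constant value $\tilde t>0$ there. Exchanging the two representations gives $\theta+tZ=\tilde\theta+\tilde t\tilde Z$.

Suppose $\bigcup_yT_y$ contains two points $t_1\ne t_2$. Then $\theta+t_1Z$ is mapped onto $\theta+t_2Z$ both by a dilation about $\theta$ and by a dilation about $\tilde\theta$. Comparing diameters shows that the ratios agree. The two maps thus differ by a translation preserving a compact set, so they coincide and $\theta=\tilde\theta$. If instead $\bigcup_yT_y\subset\{t_0\}$, then $h$ is a.e.\ constant on $(0,t_0)$ and on $(t_0,\infty)$, and so is uniform. We have proved the following.

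\begin{proposition}\label{ident}
If $h$ is not uniform, then every representation $g=\tilde h(\tilde r(\cdot-\tilde\theta))$ as above has $\tilde\theta=\theta$.
\end{proposition}

\subsection{Effect of a wrong location}

Since $r$ need not be differentiable, we work with weak derivatives. Fix a unit vector $w$. For $s\in\mathbb C$ and $\psi\in C^1(\bbS)$, put $\gamma_s(t):=\int_1^ty^{-s}dy$ and
\[
\psi^\sharp:=w^T\nabla_\bbS\psi-(p-1)(w^Tu)\psi,\qquad
A_s(\psi):=\int_\bbS\big\{(w^Tu)\psi\,r^{1-s}-\psi^\sharp\gamma_s(r)\big\}du .
\]
We have $\int\psi^\sharp du=0$. The quantity $A_s(\psi)$ is entire in $s$, linear in $w$ and in $\psi$, and continuous in $(\psi,r)\in C^1\times C^0$. For smooth $r$, integration by parts gives $A_s(\psi)=\int\psi\,r^{-s}\partial_wr\,du$.

On $\bbS$ we have $\partial_wW_{\psi,s}=\psi^\sharp+(s-1)(w^Tu)\psi$, so that
\begin{equation}\label{dW}
\int_\bbS\partial_wW_{\psi,s}\;r^{1-s}du=(s-1)A_s(\psi).
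\end{equation}
For $p-1/4\le s\le p$, $\psi\in C^2(\bbS)$ and $b=\|b\|w$ with $\|b\|\le1$, we claim that
\begin{equation}\label{par}
\int_\bbS\psi f_s(\cdot\,;\theta+b)du=M(s)\Big\{\int_\bbS\psi r^{-s}du-s\lambda(s)\|b\|A_s(\psi)\Big\}+O\big(\|\psi\|_{C^2}\|b\|^{7/4}\big).
\end{equation}
Write $W=W_{\psi,s}$, so that $|\nabla^jW(x)|\le C\|\psi\|_{C^2}\|x\|^{s-p-j}$ for $j\le2$. Integrate $W(x-b)-W(x)+b^T\nabla W(x)$ against the bounded density $h(r(x))$. Up to the factor $C\|\psi\|_{C^2}$, the region $\|x\|\le2\|b\|$ contributes at most $\|b\|^s$, and by Taylor's formula its complement contributes at most $\|b\|^{7/4}$. The linear term is given by polar coordinates and \eqref{dW}. This proves \eqref{par}.

We shall also need two facts expressing that $\partial_wr$ is nontrivial:
\begin{align}
&\text{no $s,z\in\mathbb C$ satisfy }A_s(\psi)=z\textstyle\int\psi r^{-s}du\text{ for all smooth }\psi;\label{nd1}\\
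&\text{for real $s$, some smooth $\psi\ge0$ has }A_s(\psi)>0.\label{nd2}
\end{align}
For a test function $\phi$ on $\bbR^p\setminus\{0\}$, let $\psi(u)=\int\phi(tu)t^{p-1-s}dt$. Then $\int\phi r^{-s}dx=\int\psi r^{-s}du$ and $-\int\gamma_s(r)\partial_w\phi\,dx=A_s(\psi)$. The second identity is clear for smooth $r$ and follows in general by approximation.

If \eqref{nd1} failed, we would have $\partial_w\gamma_s(r)=zr^{-s}$ as distributions. Since $\gamma_s'(t)=t^{-s}\neq0$, the function $r$ would then be affine along each line parallel to $w$ that misses the origin. If \eqref{nd2} failed, $r$ would be nonincreasing along those lines. Both are impossible, because $r(x+tw)\to+\infty$ as $t\to\pm\infty$.

\section{Estimation of the location}\label{s3}

We now construct the estimator (Section \ref{s31}), bound its signal, bias and noise (Section \ref{s32}), and derive its rate (Section \ref{s33}). The numerical exponents are chosen only for convenience.

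\subsection{Proposed estimator}\label{s31}

Take a smooth $L\ge0$ with $L(0)>0$ that vanishes on $[1,\infty)$. For $0<\eta\le1/2$, let
\[
L_\eta(v,u):=c_\eta L\big((1-u^Tv)/\eta^2\big),\qquad L_\eta\psi(v):=\int_\bbS L_\eta(v,u)\psi(u)du,
\]
with $c_\eta$ chosen so that $L_\eta1=1$. Then $\|L_\eta(v,\cdot)\|_{C^j}\le C\eta^{1-p-j}$ for $j\le2$. The operator $L_\eta$ commutes with rotations, so $L_\eta\psi\to\psi$ in $C^2$ for smooth $\psi$ as $\eta\to0$. We estimate $f_{s,\eta}(\cdot\,;a):=L_\eta f_s(\cdot\,;a)$ by
\[
\hat f_{s,\eta}(v;a):=\frac1n\sum_{i=1}^nL_\eta\Big(v,\frac{x_i-a}{\|x_i-a\|}\Big)\max\{\|x_i-a\|,1/n\}^{s-p}.
\]
For $s=p$ this is the kernel estimator of \cite{HWC} used in \cite{K}.

Let $J:=[p-\frac14,p-\frac18]$ and $\Lambda_n:=n^{-1}\mathbb Z^p$, and fix an integer $k\ge100(p+1)/\beta$. Let $\calE_n$ be the set of bandwidths $\eta=2^{-j}$, $j\ge1$, with $\eta^{-p-1}\le n^{0.01}$, and let $\eta_n$ be the smallest of them.

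\emph{Pilot estimator.} Choose $(\tilde\theta_n,\tilde r_n)\in\Lambda_n\times\calR$ minimizing, to within $1/n$,
\[
\Delta_n(a,\tilde r):=\sup_{s\in J\cup\{p\},\ \eta\in\calE_n,\ v\in\bbS}
\left|\frac{\hat f_{s,\eta}(v;a)}{\int\hat f_{s,\eta}(u;a)du}-\frac{L_\eta\tilde r^{-s}(v)}{\int\tilde r^{-s}du}\right|.
\]
A countable dense subset of $\calR$ suffices, so the choice can be made measurably.

\emph{Final estimator.} In $L^2(J\times\bbS)$, with norm $\|\cdot\|_2$, let $\Pi$ be the orthogonal projection that removes all functions of $s$ alone and all polynomials in $s$ of degree less than $k$ with coefficients depending on $v$. Thus $\Pi$ subtracts the average over $v$ and then applies, for each $v$, the projection $\Pi_J$ of $L^2(J)$ that removes polynomials of degree less than $k$. Define functions of $(s,v)$ by
\[
\ell_\eta(a):=s^{-1}\log f_{s,\eta}(v;a),\qquad\hat\ell_\eta(a):=s^{-1}\log\hat f_{s,\eta}(v;a).
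\]
Our estimator is
\[
\hat\theta_n:=\arg\min\big\{\|\Pi\hat\ell_{\eta_n}(a)\|_2:\ a\in\Lambda_n,\ \|a-\tilde\theta_n\|\le n^{-0.42}\big\},
\]
the criterion being $+\infty$ if $\hat f_{s,\eta_n}(\cdot\,;a)$ has a zero. Neither step uses $h$.

\subsection{Bias, signal and noise}\label{s32}

\emph{Bias.} On the support of $L_\eta(v,\cdot)$, the function $Y(u):=\log r(u)-\log r(v)$ satisfies $|Y|\le2B\eta^\beta$. Hence
\[
s^{-1}\log L_\eta r^{-s}(v)=-\log r(v)+s^{-1}\log\int L_\eta(v,u)e^{-sY(u)}du
\]
is holomorphic and bounded on the disc $|s|\le c\eta^{-\beta}$. By Cauchy's estimates,
\begin{equation}\label{bias}
\|\Pi(s^{-1}\log L_\eta r^{-s})\|_2\le C\eta^{k\beta}\qquad(r\in\calR)
\end{equation}
for small $\eta$, and the bound is trivial for other $\eta$. By \eqref{fs}, the left side equals $\|\Pi\ell_\eta(\theta)\|_2$.

\emph{Signal.} Define the vector function $\dot\ell_\eta$ by
\[
w^T\dot\ell_\eta(s,v):=-\lambda(s)\Xi(s,v),\qquad\Xi(s,v):=\frac{A_s(L_\eta(v,\cdot))}{L_\eta r^{-s}(v)} .
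\]
Taking logarithms in \eqref{par}, we obtain, uniformly on $J\times\bbS$ and for $\|b\|\le c\eta^{p+1}$,
\begin{equation}\label{lin}
\ell_\eta(\theta+b)=\ell_\eta(\theta)+b^T\dot\ell_\eta+O(\eta^{-2p-2}\|b\|^{7/4}).
\end{equation}
The key step is to show that, if $h$ is not exceptional, there is $\eta_0>0$ with
\begin{equation}\label{sig}
\|\Pi(b^T\dot\ell_\eta)\|_2\ge c\|b\|\qquad(\eta\le\eta_0,\ b\in\bbR^p,\ r\in\calR).
\end{equation}
For rough $r$, the function $\Xi$ need not converge as $\eta\to0$. We get around this by evaluating it at a suitable complex $s$.

The complex polynomials $Q$ for which $\lambda Q$ is a polynomial on $J$ form an ideal. The ideal is proper because $h$ is not exceptional, so its members have a common zero $s_0\in\mathbb C$. On the finite-dimensional space of polynomials of degree less than $k$, the functional $Q\mapsto Q(s_0)$ therefore vanishes on the kernel of $Q\mapsto\Pi_J(\lambda Q)$. Hence, on that space,
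\begin{equation}\label{ideal}
|Q(s_0)|\le C\|\Pi_J(\lambda Q)\|_{L^2(J)} .
\end{equation}

Next, substitute $r=r(v)e^Y$ and use $\int\psi^\sharp du=0$. With $\psi=L_\eta(v,\cdot)$, this gives
\[
\Xi(s,v)=r(v)\,\frac{\int\{(w^Tu)\psi e^{(1-s)Y}-\psi^\sharp\gamma_s(e^Y)\}du}{\int\psi e^{-sY}du}.
\]
Since $\int|\psi^\sharp|du\le C/\eta$, this is holomorphic and bounded by $C/\eta$ on $|s|\le c\eta^{-\beta}$. For small $\eta$, its Taylor polynomial of degree $k-1$ thus approximates it on $J\cup\{s_0\}$ to within $C\eta^{k\beta-1}\le C\eta$. Apply \eqref{ideal} to this polynomial minus its average over $v$. We find a constant $z\in\mathbb C$ such that
\[
\|\Xi(s_0,\cdot)-z\|_{L^2(\bbS)}\le C\|\Pi(w^T\dot\ell_\eta)\|_2+C\eta .
\]

If \eqref{sig} failed, the left side would tend to zero along sequences $\eta_j\to0$, $r_j\to r$, $w_j\to w$, with constants $z_j$. Multiply $\Xi(s_0,\cdot)-z_j$ by the bounded function $L_{\eta_j}r_j^{-s_0}$ and integrate against a smooth $\psi$. With $A$ formed from $(r_j,w_j)$, this gives
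\[
A_{s_0}(L_{\eta_j}\psi)-z_j\int(L_{\eta_j}\psi)\,r_j^{-s_0}du\to0 .
\]
A choice of $\psi$ with $\int\psi r^{-s_0}du\ne0$ shows that $z_j$ converges. Passing to the limit for general $\psi$ then contradicts \eqref{nd1}. This proves \eqref{sig}.

\emph{Noise.} Let $G_n(a):=\hat f_{s,\eta}(v;a)-f_{s,\eta}(v;a)$. With high probability, simultaneously for all $s\in J\cup\{p\}$, $\eta\in\calE_n$, $v\in\bbS$ and $a\in\Lambda_n\cup\{\theta\}$,
\begin{equation}\label{noise}
\begin{aligned}
|G_n(a)|&\le n^{-0.48}&&\text{if }\|a-\theta\|\le n,\\
|G_n(a)-G_n(\theta)|&\le n^{-0.7}&&\text{if }\|a-\theta\|\le n^{-0.4}.
\end{aligned}
\end{equation}
Indeed, each summand of $\hat f_{s,\eta}$ is bounded by $Cn^{0.26}$ and has second moment at most $Cn^{0.02}$. Splitting as in the proof of \eqref{par}, the difference between the summands at $a$ and at $\theta$ has second moment at most $Cn^{0.02}\|a-\theta\|^{3/2}$. The truncation at $1/n$ changes the mean by $O(1/n)$. The summands are Lipschitz in $(s,v)\in J\times\bbS$, and in $v$ for $s=p$, with constants polynomial in $n$. So Bernstein's inequality and a union bound over polynomially many points give \eqref{noise}.

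\subsection{Root-$n$ consistency}\label{s33}

Let $\theta'$ be a point of $\Lambda_n$ nearest to $\theta$, and write $b=\tilde\theta_n-\theta$. We first show that
\begin{equation}\label{cons}
\text{the pilot estimator is uniformly consistent whenever $h$ is not uniform.}
\end{equation}
By \eqref{par} and \eqref{noise}, with high probability,
\[
\Delta_n(\tilde\theta_n,\tilde r_n)\le\Delta_n(\theta',r)+1/n\le Cn^{-0.48}.
\]
In particular $\hat f_{p,1/2}(v;\tilde\theta_n)\ge c$ for all $v$. So every half-space with $\tilde\theta_n$ on its boundary contains a fixed positive fraction of the sample. The distributions of $x-\theta$ are uniformly tight, whence $\|b\|\le C$ with high probability.

For such $b$ we have $c\le E\|x-\theta-b\|^{s-p}\le C$. Thus \eqref{noise} yields
\begin{equation}\label{pop}
\big|f_{s,\eta}(v;\theta+b)-\tilde M(s)L_\eta\tilde r_n^{-s}(v)\big|\le Cn^{-0.48}\qquad(s\in J,\ \eta\in\calE_n,\ v\in\bbS),
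\end{equation}
where $\tilde M(s):=\int f_s(u;\theta+b)du/\int\tilde r_n^{-s}du$ lies in $[c,C]$.

Consider any deterministic sequence of triples $(r_n,\tilde r_n,b_n)$ satisfying \eqref{pop} with $\theta=0$ and $\|b_n\|\le C$, and pass to a subsequence converging to some $(r,\tilde r,b_*)$. Since $h$ is a.e.\ continuous, the bounded densities $h(r_n)$ converge to $h(r)$ a.e.\ and in $L^1$. By \eqref{fs} we may let $n\to\infty$ in \eqref{pop} for fixed $\eta$, and then let $\eta\to0$. In the limit, $\tilde r(u)^sf_s(u;b_*)=\tilde M(s)$ for a.e.\ $u$ and all rational $s\in J$.

The left side is the Mellin transform of $t\mapsto g(b_*+tu/\tilde r(u))$. By uniqueness of Mellin transforms, this function is the same, say $\tilde h$, for a.e.\ $u$. Hence $g=\tilde h(\tilde r(\cdot-b_*))$ a.e., and Proposition \ref{ident} gives $b_*=0$. So \eqref{pop} forces $\|b\|$ below a deterministic null sequence, which proves \eqref{cons}.

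From now on, suppose that $h$ is not exceptional. We next improve \eqref{cons} to
\begin{equation}\label{pilot}
\|\tilde\theta_n-\theta\|\le n^{-0.45}\quad\text{with high probability.}
\end{equation}
By \eqref{pop} and by \eqref{bias} applied to $\tilde r_n$, we have $\|\Pi\ell_\eta(\theta+b)\|_2\le C(\eta^{k\beta}+n^{-0.48})$ for every $\eta\in\calE_n$. Suppose $\|b\|>n^{-0.45}$, and take the dyadic $\eta$ with
\[
\|b\|^{0.02}\le\eta^{p+1}<2^{p+1}\|b\|^{0.02}.
\]
For large $n$, this $\eta$ belongs to $\calE_n$ and is below $\eta_0$. Then \eqref{bias}, \eqref{lin} and \eqref{sig} give
\[
c\|b\|\le C\big(\|b\|^2+n^{-0.48}+\|b\|^{1.7}\big).
\]
This is impossible for large $n$, since $\|b\|\to0$. Thus \eqref{pilot} holds.

Finally, let $\eta=\eta_n$, so that $\eta^{k\beta}\le C/n$. Put $\varepsilon(s,v):=G_n(\theta)/\{sf_{s,\eta}(v;\theta)\}$. By \eqref{pilot}, the search region of $\hat\theta_n$ contains $\theta'$ and lies within $n^{-0.4}$ of $\theta$. For $a$ in this region, \eqref{bias}, \eqref{lin} and \eqref{noise} give
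\[
\Pi\hat\ell_\eta(a)=(a-\theta)^T\Pi\dot\ell_\eta+\Pi\varepsilon+O(n^{-0.68}),\qquad\|\varepsilon\|_2\le Cn^{-0.48}.
\]
Let $\varepsilon_0$ be the projection of $\varepsilon$ onto the $p$-dimensional nonrandom space spanned by the coordinates of $\Pi\dot\ell_\eta$. Compare the criterion at $\hat\theta_n$ and at $\theta'$, square, and cancel the component of $\Pi\varepsilon$ orthogonal to this space. The result is
\[
\|(\hat\theta_n-\theta)^T\Pi\dot\ell_\eta+\varepsilon_0\|_2^2\le\|\varepsilon_0\|_2^2+Cn^{-1.16}.
\]
By \eqref{sig}, $c\|\hat\theta_n-\theta\|\le2\|\varepsilon_0\|_2+Cn^{-0.58}$.

It remains to bound $\varepsilon_0$. For a nonrandom $\phi$ with $\|\phi\|_2=1$, put $\phi_s:=\phi(s,\cdot)/\{sf_{s,\eta}(\cdot\,;\theta)\}$. The inner product $\langle\phi,\varepsilon\rangle$ is an i.i.d.\ average with mean $O(1/n)$. By the Cauchy--Schwarz inequality and \eqref{fs}, its variance is at most
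\[
\frac1n\int_J\int_\bbS(L_\eta\phi_s)^2f_{2s-p}(u;\theta)\,du\,ds\le\frac Cn,
\]
because $L_\eta$ is a contraction of $L^2(\bbS)$. Summing over an orthonormal basis gives $E\|\varepsilon_0\|_2^2\le C/n$. We have arrived at our first main result.

\begin{theorem}\label{main}
Let $p\ge2$, $0<\beta\le1$ and $B>0$. Let $h$ be bounded and continuous almost everywhere, and suppose that the function $\lambda$ in \eqref{lam} is not a polynomial. Then the estimator $\hat\theta_n$, which does not depend on $h$, satisfies
\[
\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\bbR^p,\ r\in\calR}\Pr\big(\sqrt n\,\|\hat\theta_n-\theta\|>K\big)=0 .
\]
\end{theorem}

The rate cannot be improved when $h(\|x\|)$ has finite Fisher information for location, since $\calR$ contains a spherical shape.

\section{Exceptional generators}\label{s4}

We describe the exceptional generators in Section \ref{s41}. For the nonincreasing ones, we then bound the minimax rate from below (Section \ref{s42}) and from above (Section \ref{s43}).

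\subsection{Structure}\label{s41}

We use Landau's theorem: a finite endpoint of the interval of convergence of the Mellin transform of a nonnegative measure is a singular point of the transform (\cite{W}, Chapter II, Theorem 5b).

Let $h$ be exceptional of degree $\kappa$, and put $N(s):=sM(s)$. The relation
\begin{equation}\label{rec}
N(s-1)=\lambda(s)N(s)
\end{equation}
continues $N$ holomorphically to the left and meromorphically to the right. As $\lambda(p)>0$, Landau's theorem shows that $M$ is finite slightly beyond $p$.

If $\kappa=0$, say $\lambda=1/t_0$, the same theorem shows that $M$ is finite on $(0,\infty)$. Then $M(j)=M(1)t_0^{j-1}/j$ for $j=1,2,\dots$. These are the moments of a uniform generator, and they determine it.

Conversely, suppose $M$ is finite on $(0,\infty)$. By log-convexity, $M(s-1)/M(s)$ is nonincreasing. So $\lambda$ is bounded at $+\infty$, and $\kappa=0$.

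Now let $\kappa\ge1$, $H(y):=h(e^y)$ and $D:=d/dy$. By Fourier inversion, \eqref{rec} says that
\begin{equation}\label{ode}
e^{-y}H'=\lambda(-D)H'
\end{equation}
in the sense of distributions. The leading coefficient is a nonzero constant, so $H$ has an analytic version, which we use from now on. For $\lambda(s)=(\alpha-s)/\sigma$, the solutions are $H'\propto\exp(-\alpha y-\sigma e^{-y})$. Boundedness and integrability of $h$ force $\sigma>0$ and $\alpha>p$. In summary:

\begin{proposition}\label{struct}
The exceptional generators of degree $0$ are the uniform ones. Those of degree $1$ are
\begin{equation}\label{gam}
h(t)\propto\int_0^{\sigma/t}y^{\alpha-1}e^{-y}dy,\qquad\alpha>p,\ \sigma>0 .
\end{equation}
A non-uniform generator whose moments are all finite is never exceptional.
\end{proposition}

For the rest of Section \ref{s4}, let $h$ be nonincreasing and exceptional of degree $\kappa\ge1$, and put $m:=\kappa+1$. Then $H>0$ by analyticity, and $N(s)=\int t^s\nu(dt)$ for the finite measure $\nu:=-dh$. By Landau's theorem, $\nu$ has all negative moments. We claim that
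\begin{equation}\label{reg}
|H^{(j)}(y)|\le C_jH(y)\qquad(y\in\bbR,\ j\ge1).
\end{equation}
The function $N$ is bounded on each vertical line $\Re s=-j$. Iterating \eqref{rec} therefore shows that $N$ decays faster than any power on the imaginary axis. So all derivatives of $H$ are bounded, which gives \eqref{reg} for $y\le0$.

For $y\ge0$, the restrictions of \eqref{ode} to $[y,y+1]$, translated to $[0,1]$, lie in a compact family of linear equations of order $m$. A solution with nonzero initial data cannot vanish identically. By compactness, $|H^{(j)}(y)|\le C\sup_{[y,y+1]}H=CH(y)$ for $j<m$. Differentiating \eqref{ode} gives the remaining cases.

We need one more consequence of \eqref{ode}. For $l\ge1$,
\[
e^{-y}H^{(l)}=(D+1)^{l-1}\lambda(-D)H'
\]
is a linear combination of $H',\dots,H^{(l+\kappa)}$. Write $x=e^yu$ with $u\in\bbS$. Induction on $j$ gives
\begin{equation}\label{space}
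\partial_w^j\{h(\|x\|)\}=\sum_{l=1}^{jm}c_{jl}(u)H^{(l)}(y)\qquad(j\ge1,\ x\neq0),
\end{equation}
with smooth functions $c_{jl}$. In particular, these derivatives are bounded by $C_jh(\|x\|)$. The Fisher information for location is thus finite, and no estimator converges faster than $n^{-1/2}$.

\subsection{Lower bound}\label{s42}

Identity \eqref{space} expresses a translation through derivatives with respect to scale. We use it to reproduce a translation by a random rough shape.

Let $r_0:=|\bbS|^{1/p}$ be the constant member of $\calR$. In this subsection we put $H(y):=h(r_0e^y)$. This only multiplies $\lambda$ in \eqref{ode} by a constant, so \eqref{reg} and \eqref{space} persist, with $h(r_0\|x\|)$ on the left of the latter. For a function $\xi$ on $\bbS$, let
\[
g_\xi(x):=H(y-\xi(u)),\qquad V(\xi):=\int g_\xi\,dx=|\bbS|^{-1}\int_\bbS e^{p\xi}du .
\]
The density $g^*_\xi:=g_{\xi-p^{-1}\log V(\xi)}$ belongs to our model, with location $0$, if the $\beta$-H\"older constant of $\xi$ is at most $B$.

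Put $d:=p-1$. For small constants $c_1,\tau\in(0,1)$, let
\[
\eta:=n^{-2/(4\beta+d)},\qquad\rho:=c_1\eta^\beta,\qquad\delta:=\tau\rho^m .
\]
Fix an integer $j_0\ge(4\beta+d)/(2m\beta)$, so that $\rho^{j_0m}\le1/n$.

\emph{A random field.} Let $\{v_j\}$ be a maximal $\eta$-separated subset of $\bbS$, and let $U_j$ be i.i.d.\ uniform on $[0,1]$. Define
\[
\omega(u):=\cos\Big(2\pi\sum_jU_j\min\{1,(2-\|u-v_j\|/\eta)_+\}\Big).
\]
At each $u$, at least one of the weights equals $1$. So $\omega(u)$ has the law of $\omega_0:=\cos2\pi U_1$ for every $u$. The field is $C/\eta$-Lipschitz and depends on $O(\eta^{-d})$ variables, each of which affects a set of measure $O(\eta^d)$.

Put $\xi_1:=\rho\omega-p^{-1}\log Ee^{p\rho\omega_0}$, so that $EV(\xi_1)=1$. Let $\zeta$ have the common law of the $\xi_1(u)$.

\emph{Matching the mean densities.} Fix a unit vector $w$, and define a linear functional on smooth functions $\varphi(z)$ of a real variable by
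\[
{\cal F}_u\varphi:=E\Big[\varphi(\zeta)+\sum_{j=1}^{j_0-1}\frac{(-\delta e^{-\zeta})^j}{j!}\sum_{l=1}^{jm}(-1)^lc_{jl}(u)\varphi^{(l)}(\zeta)\Big].
\]
We have $Eg_{\xi_1}(x-\delta w)=Eh(r_0\|e^{-\zeta}(x-\delta w)\|)$. With $\varphi_y(z):=H(y-z)$, Taylor's formula and \eqref{space} therefore give, for a.e.\ $x$,
\[
Eg_{\xi_1}(x-\delta w)={\cal F}_u\varphi_y+O(\delta^{j_0}H(y)).
\]

Note that ${\cal F}_u1=1$ and that $\delta^j\le\tau\rho^l$ for $j\ge1$ and $l\le jm$. Hence
\[
{\cal F}_u[(z/\rho)^i]=E\omega_0^i+O(\rho+\tau)\qquad(1\le i<j_0m),
\]
and the left side is uniformly Lipschitz in $u$. On polynomials $Q$ of degree less than $j_0m-1$, consider the map
\[
Q\mapsto\big(E\{\omega_0+Q(\omega_0)\}^i\big)_{1\le i<j_0m}.
\]
Its Jacobian at $Q=0$ is $(iE\omega_0^{i-1+l})_{i,l}$. This is a positive definite moment matrix with rescaled rows, so it is nonsingular. Take $\tau$ small and $n$ large. The inverse function theorem then provides polynomials $Q_u$, with coefficients bounded and Lipschitz in $u$, such that
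\[
\xi_0(u):=\rho\{\omega(u)+Q_u(\omega(u))\}
\]
satisfies $E\varphi(\xi_0(u))={\cal F}_u\varphi$ for every polynomial $\varphi$ of degree less than $j_0m$.

Apply this to the Taylor polynomial of $\varphi_y$ at $0$. By \eqref{reg}, the $l$th derivative of the remainder is $O(\rho^{j_0m-l}H(y))$ on $|z|\le C\rho$. It follows that
\begin{equation}\label{match}
Eg_{\xi_0}(x)=\{1+O(1/n)\}\,Eg_{\xi_1}(x-\delta w)\quad\text{uniformly in a.e.\ }x.
\end{equation}
Both $\xi_0$ and $\xi_1$ are bounded by $C\rho$ and are $C\rho/\eta$-Lipschitz. Their H\"older constants are thus at most $Cc_1$, which is below $B$ for small $c_1$.

\emph{The roughness is not detectable.} Let $\xi$ be $\xi_0$ or $\xi_1$. Put $\bar V:=EV(\xi)=1+O(1/n)$ and $\bar g:=Eg_\xi/\bar V$. We show that the mixture $E(g_\xi^*)^{\otimes n}$ is close to $\bar g^{\otimes n}$.

By \eqref{reg}, the logarithm of the ratio of $g_\xi^*$ to $g_\xi/V(\xi)$ is $O(|V(\xi)-1|)$. Their $n$-fold products are therefore within $C\sqrt n\,|V(\xi)-1|$ in total variation. Changing one $U_j$ changes $V(\xi)$ by $O(\rho\eta^d)$. So the expectation of this bound is $O(\sqrt n\rho\eta^{d/2}+n^{-1/2})=o(1)$, and we may work with $g_\xi/V(\xi)$.

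Put $R:=g_\xi/\bar V-\bar g$ and $\mu:=\int R\,dx$, so that $|R|\le C\rho\bar g$. Let primes refer to an independent copy of $\xi$. The chi-square divergence of $E(g_\xi/V(\xi))^{\otimes n}$ from $\bar g^{\otimes n}$ satisfies
\[
1+\chi^2=E\Big\{1+\frac{S}{(1+\mu)(1+\mu')}\Big\}^n\le Ee^{2n|S|},\qquad S:=\int\frac{RR'}{\bar g}dx-\mu\mu'.
\]
Given $\xi'$, the variable $S$ has mean zero and changes by $O(\rho^2\eta^d)$ when one $U_j$ is changed. By McDiarmid's bounded differences inequality, it is sub-Gaussian with scale $C\rho^2\eta^{d/2}=Cc_1^2/n$. Hence $\chi^2\le Cc_1^2$.

Combine this with \eqref{match}. For small $c_1$ and large $n$, the mixture with location $0$ and field $\xi_0$, and the mixture with location $\delta w$ and field $\xi_1$, are within $1/2$ in total variation. Consequently, every estimator errs by at least
\begin{equation}\label{low}
\delta/2=c\,n^{-2(\kappa+1)\beta/(4\beta+p-1)}
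\end{equation}
with probability at least $1/4$ for some $(\theta,r)$.

\subsection{Upper bound}\label{s43}

In this subsection $h$ is known. We replace the linearization \eqref{lin} by an inequality in which the nonlinear effect of roughness has a favorable sign.

Fix $s\in(p/2,(p+1)/2)$ so close to $p/2$ that $M(4s-p)<\infty$. For smooth $\psi\ge0$, define
\[
\Theta_\psi(a):=\int_\bbS\psi(v)\Big\{\frac{f_{2s,\eta}(v;a)}{M(2s)}-\frac{f_{s,\eta}(v;a)^2}{M(s)^2}\Big\}dv .
\]
At $a=\theta$, the expression in braces is the variance of $r^{-s}$ under $L_\eta(v,\cdot)$. Thus
\begin{equation}\label{th0}
0\le\Theta_\psi(\theta)\le C\eta^{2\beta}.
\end{equation}

To treat other points, put
\[
I_s(u;b):=s\int_0^\infty1\{r(b+tu)<1\}t^{s-1}dt,\qquad\nu_s(dt):=t^s\nu(dt)/N(s).
\]
Then $\nu_s$ is a probability measure with $\int t^{-1}\nu_s(dt)=\lambda(s)$. Since $h(t)=\nu((t,\infty))$,
\[
f_s(u;\theta+b)/M(s)=\int I_s(u;b/t)\,\nu_s(dt),
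\]
and likewise for $2s$. Every set $E\subset(0,\infty)$ satisfies $|E|^2\le\int_E2z\,dz$, so the substitution $z=t^s$ gives $I_s^2\le I_{2s}$. By Jensen's inequality,
\[
\Theta_\psi(\theta+b)\ge\int\Phi(b/t)\,(\nu_{2s}-\nu_s)(dt),
\]
where
\[
\Phi(b):=\int_\bbS(L_\eta\psi)I_{2s}(u;b)du=2s\int_{r(x)<1}W_{L_\eta\psi,2s}(x-b)dx .
\]
As $-p<2s-p-2<0$, the second derivatives of $\Phi$ are uniformly bounded. By \eqref{dW}, $\partial_w\Phi(0)=-2sA_{2s}(L_\eta\psi)$. For $b=\|b\|w$ we obtain
\[
\Theta_\psi(\theta+b)\ge2s\{\lambda(s)-\lambda(2s)\}A_{2s}(L_\eta\psi)\|b\|-C\|b\|^2 .
\]
Here $\lambda(s)>\lambda(2s)$, because $\nu$ is not a point mass and so $N$ is strictly log-convex. By \eqref{nd2} and the compactness of $\calR\times\bbS$, there are finitely many smooth $\psi_i\ge0$ with $\max_iA_{2s}(\psi_i)\ge c$ for all $(r,w)$. Hence there is $c_2\in(0,1)$ such that, for small $\eta$,
\begin{equation}\label{th1}
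\max_i\Theta_{\psi_i}(\theta+b)\ge c\|b\|\qquad(\|b\|\le c_2).
\end{equation}

We estimate $\Theta_{\psi_i}$ by the median-of-means device. Split the sample into $\lceil C_1\log n\rceil$ blocks of equal size $n'$, discarding any remainder, and set $\eta:=n'^{-2/(4\beta+d)}$. In each block, \eqref{fs} provides an unbiased estimator of $\Theta_\psi(a)$. It is the average of $W_{L_\eta\psi,2s}(x_j-a)/M(2s)$ minus the $U$-statistic with kernel
\[
M(s)^{-2}\int\psi(v)\,W_{L_\eta(v,\cdot),s}(x-a)\,W_{L_\eta(v,\cdot),s}(x'-a)\,dv .
\]

For $\|a-\theta\|\le1$ we have $g(a+tu)\le h(c(t-1))$ when $t>1$. So $f_s$, $f_{2s-p}$ and $f_{4s-p}$ are uniformly bounded. The angular factor of the kernel is at most $C\eta^{-d}$, and it vanishes unless the two directions are within $3\eta$ of each other. Hoeffding's decomposition therefore bounds the variance by
\[
C\big(1/n'+\eta^{-d}/n'^2\big)\le C\delta_n^2,\qquad\delta_n:=(\log n/n)^{\min\{1/2,\,4\beta/(4\beta+d)\}}.
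\]
Let $\hat\Theta_i(a)$ be the median over the blocks. For large $C_1$, the inequalities of Chebyshev and Hoeffding and a union bound show that, with high probability, $|\hat\Theta_i(a)-\Theta_{\psi_i}(a)|\le C\delta_n$ for all $i$ and all $a\in n^{-5}\mathbb Z^p$ with $\|a-\theta\|\le1$.

Let $\check\theta_n$ minimize $\max_i\hat\Theta_i(a)$ over the points of $n^{-5}\mathbb Z^p$ within $c_2/2$ of $\tilde\theta_n$. By \eqref{cons}, with high probability this region lies within $c_2$ of $\theta$ and contains the lattice point nearest to $\theta$. Since $s>1$, differentiating in \eqref{fs} shows that $\Theta_{\psi_i}$ is Lipschitz there with constant $C\eta^{-p}\le Cn^4$. By \eqref{th0}, the criterion at the nearest lattice point is at most $C\delta_n$. Now \eqref{th1} gives $\|\check\theta_n-\theta\|\le C\delta_n$. Together with \eqref{low} and the bound $n^{-1/2}$ of Section \ref{s41}, this establishes our second main result.

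\begin{theorem}\label{exc}
Let $h$ be known, nonincreasing and exceptional of degree $\kappa\ge1$. There is $c>0$ such that, for all large $n$, every estimator $\theta_n^*$ satisfies
\[
\sup_{\theta\in\bbR^p,\ r\in\calR}\Pr\Big(\|\theta^*_n-\theta\|\ge c\,n^{-\min\{1/2,\ 2(\kappa+1)\beta/(4\beta+p-1)\}}\Big)\ge\frac14 .
\]
On the other hand, uniformly over the same class,
\[
\|\check\theta_n-\theta\|=O_P\Big((\log n/n)^{\min\{1/2,\ 4\beta/(4\beta+p-1)\}}\Big).
\]
For $\kappa=1$, that is, for the generators \eqref{gam}, the two exponents coincide.
\end{theorem}

The exponent in the lower bound is less than $1/2$ exactly when $\beta<(p-1)/(4\kappa)$. For $\kappa=0$ the location is not identifiable. Hence Theorems \ref{main} and \ref{exc} answer the question in the title.

\begin{corollary}
Let $h$ be bounded and nonincreasing. The location can be estimated at the rate $n^{-1/2}$ uniformly over $\bbR^p\times\calR$, for every $\beta\in(0,1]$ and $B>0$, if and only if $\lambda$ is not a polynomial.
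\end{corollary}

\section{Examples}\label{s5}

We illustrate the two cases with specific generators, omitting normalizing constants.

By Proposition \ref{struct}, Theorem \ref{main} applies to $\exp(-t^2/2)$ and $\exp(-2t^{1/2})$, the generators simulated in \cite{K}. It also applies to $t^2e^{-t}$ and to $1_{(1,2)}$, for which the density has no mode at $\theta$. Heavy tails are not in themselves an obstacle. The Student generator $(1+t^2)^{-\alpha/2}$, $\alpha>p$, has
\[
\lambda(s)=\frac{\Gamma((s+1)/2)\,\Gamma((\alpha-s+1)/2)}{\Gamma(s/2+1)\,\Gamma((\alpha-s)/2)},
\]
which has a pole at $s=-1$. So Theorem \ref{main} applies again.

By contrast, in the plane the smooth and strictly decreasing generator
\[
h(t)\propto1-e^{-1/t}\Big(1+\frac1t+\frac1{2t^2}\Big)
\]
has $\lambda(s)=3-s$. Its minimax exponent is $4\beta/(4\beta+1)<1/2$ for $\beta<1/4$. For $p\ge6$, the generators \eqref{gam} rule out the parametric rate even over Lipschitz shapes.

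Exceptional generators exist in every degree. If $Y_1,\dots,Y_\kappa$ are independent gamma variables with unit scale and shapes $\alpha_j>p$, then $h(t)\propto\Pr(Y_1\cdots Y_\kappa<1/t)$ has $\lambda(s)=\prod_j(\alpha_j-s)$.

\section{Concluding remarks}\label{s6}

We have shown that the similarity of the contours locates a star-shaped distribution at the parametric rate, for every H\"older exponent of the shape, unless the generator satisfies the recursion \eqref{rec} with a polynomial coefficient. For nonincreasing generators, the exception cannot be removed.

Some questions remain. For $\kappa\ge2$ and $\beta<(p-1)/4$, the exponents in Theorem \ref{exc} differ, and we do not know the minimax exponent. For $\kappa=1$ a logarithmic gap remains. Our lower bound does not cover exceptional generators that are not monotone, and our rates do not cover shapes that are merely continuous. Finally, the estimators were designed for the asymptotic analysis. We have not studied their computation, limiting distribution or efficiency.

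\begin{thebibliography}{99}
\bibitem{Ball} K. Ball, Logarithmically concave functions and sections of convex sets in $\bbR^n$, {\it Studia Math.} {\bf 88} (1988), 69--84.
\bibitem{BM} L. Birg\'e and P. Massart, Estimation of integral functionals of a density, {\it Ann. Statist.} {\bf 23} (1995), 11--29.
\bibitem{BJW} S. Bonhomme, K. Jochmans and M. Weidner, Orthogonal moments in likelihood models, arXiv:2609.31561 (2026).
\bibitem{HWC} P. Hall, G. S. Watson and J. Cabrera, Kernel density estimation with spherical data, {\it Biometrika} {\bf 74} (1987), 751--762.
\bibitem{JMS} J. Jin, L. Mackey and V. Syrgkanis, It's hard to be normal: the impact of noise on structure-agnostic estimation, arXiv:2507.02275 (2025).
\bibitem{K} H. Kamiya, Estimation of the shape of the density contours of star-shaped distributions, arXiv:1701.05994 (2017).
\bibitem{KTK} H. Kamiya, A. Takemura and S. Kuriki, Star-shaped distributions and their generalizations, {\it J. Statist. Plann. Inference} {\bf 138} (2008), 3429--3447.
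\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, {\it Probab. Theory Related Fields} {\bf 113} (1999), 221--253.
\bibitem{LR} E. Liebscher and W.-D. Richter, Estimation of star-shaped distributions, {\it Risks} {\bf 4} (2016), 44.
\bibitem{MSZ} L. Mackey, V. Syrgkanis and I. Zadik, Orthogonal machine learning: power and limitations, {\it Proc. ICML} (2018); arXiv:1711.00342.
\bibitem{SGWH} Y. Shen, C. Gao, D. Witten and F. Han, Optimal estimation of variance in nonparametric regression with random design, {\it Ann. Statist.} {\bf 48} (2020), 3589--3607.
\bibitem{W} D. V. Widder, {\it The Laplace Transform}, Princeton University Press, 1941.
\bibitem{XS} M. Xu and R. J. Samworth, High-dimensional nonparametric density estimation via symmetry and shape constraints, arXiv:1903.06092 (2019).
\end{thebibliography}

\end{document}
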